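# Optimally Stable Conformal Prediction via Size-Preserving Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

The set stability of a conformal method is the variance, over calibration samples, of its average prediction-set size. With $n$ labeled and $m\ge n$ unlabeled target points, Stable Conformal Prediction (Min, Peng and Zou, 2026) reduces this variance from $O(n^{-1})$ to as little as $O(m^{-1})$, but it gives up finite-sample marginal coverage. We show that neither the loss of coverage nor the rate $m^{-1}$ is inherent. We propose Size-Preserving Conformal Prediction (SPCP), which calibrates by moving width between covariate values while the unlabeled data hold the average size fixed. Its marginal coverage is at least $1-\alpha$ for every distribution. Under a heteroscedasticity condition and with an accurate source model, its set stability is $O((nm)^{-1})$, up to an exponentially small term. For prediction intervals, we also determine the optimal stability among all valid, first-order efficient procedures. It is of order $n^{-1}$, $(nm)^{-1}$ or $e^{-\Theta(n)}$, according to the conditional density at the interval endpoints, and we find the exact constant in the first two cases.

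## 1. Introduction

Conformal prediction turns a fitted model into prediction sets with a distribution-free guarantee (Vovk et al., 2005). Let the calibration sample $\mathcal L_n=\{(X_i,Y_i)\}_{i=1}^n$ and the test point $(X_{n+1},Y_{n+1})$ be i.i.d. from $P=P_X\times P_{Y\mid X}$. We call a procedure $\widehat C$ *valid* if

$$\mathbb P\big(Y_{n+1}\in\widehat C(X_{n+1})\big)\ge1-\alpha\qquad\text{for every }P .$$

Validity does not limit how much the sets change from one calibration sample to another. Min et al. (2026) measure this change by the ***set stability*** $\mathrm{Var}(L(\widehat C))$, where $L(\widehat C)=\mathbb E\{|\widehat C(X_{n+1})|\mid\mathcal D\}$ and $\mathcal D$ is the data used for calibration. Split conformal prediction has set stability of order $n^{-1}$.

Their method, StCP, also uses a model trained on a source task and an independent unlabeled sample $\mathcal U_m=\{\widetilde X_j\}_{j=1}^m$ from $P_X$. Under a smooth parametric model and a curvature condition, their Theorems 4.2 and 4.6 give

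$$\big|\mathbb P(Y_{n+1}\in\widehat C_{\rm St}(X_{n+1}))-(1-\alpha)\big|\lesssim\min\{\epsilon+\lambda^{1/2},\,\delta_S+\lambda^{-1/2}\}+\frac1n,\tag{1}$$

$$\mathrm{Var}(L(\widehat C_{\rm St}))\lesssim\frac1{n(1+\lambda)^2}+\frac1m .\tag{2}$$

Here $\lambda$ is a regularization level, $\epsilon$ is an approximation error, and $\delta_S$ is the error of the source quantile. These bounds leave two limitations. A large $\lambda$ passes the source error on to the coverage, and no choice of $\lambda$ takes (2) below $m^{-1}$.

We address both by letting the threshold depend on the covariate. Our contributions are the following.

(i) We propose SPCP, which uses the same data as StCP and is valid for every $\lambda\in[0,\infty]$ and every source model (Theorem 4.2).

(ii) Under a heteroscedasticity condition, and with $\delta_S$ below a constant, its coverage lies in $[1-\alpha,\,1-\alpha+C/n]$ and (Theorem 4.3)

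$$\mathrm{Var}(L(\widehat C_{\rm SP}))\lesssim\frac1{n(1+\lambda)^2}+\frac{\delta_S^2+n^{-1}}m+e^{-cn}.$$

No parametric model is needed. The resulting rate can be $n$ times smaller than that of split conformal prediction with all $n+m$ labels.

(iii) We prove matching lower bounds over all valid, first-order efficient procedures (Theorem 4.7). They show that the rate $(\delta_S^2+n^{-1})/m$ is optimal and that some heterogeneity is necessary to beat $n^{-1}$. With an exact source model and $m\gg n$, SPCP attains the optimal constant.

### 1.1 Related Works

**Set stability:** The closest works are Min et al. (2026) and Wang et al. (2026). The latter reweight the calibration scores by empirical likelihood. This lowers the constant in an asymptotic variance of order $n^{-1}$, with a coverage error bound of order $n^{-1/2}$. Their gain from unlabeled data vanishes when the score already has correct conditional coverage. Papamichalis et al. (2026) round the threshold upward so that independent calibrations agree, at the price of larger sets.

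**Auxiliary information:** Zhou et al. (2025) add imputed scores of unlabeled points to the calibration sample, and Bashari et al. (2025a,b) use synthetic data. These methods reduce variability, but their guarantees allow coverage below $1-\alpha$.

**Prediction efficiency:** The smallest sets with given marginal coverage are level sets of the conditional density at a common level (Sadinle et al., 2019; Kiyani et al., 2024). Localized sets usually have a different level at each $x$, and we exploit this difference. Gauthier et al. (2025) constrain the set size and let the coverage level adapt, whereas we keep the level fixed.

**Non-nested calibration:** We calibrate at the last crossing of the empirical coverage. This is the monotonized empirical risk rule of Angelopoulos et al. (2024); see also Prinster et al. (2026) and Angelopoulos (2026). We use the rule as a tool and prove the properties we need.

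**Variance lower bounds:** Our lower bound combines the argument of Chapman and Robbins (1951) in the label distribution with the van Trees argument (Gill and Levit, 1995) in the covariate distribution. The use of a product of two scores goes back to Bhattacharyya (1946). Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023) give related bounds for constrained estimators.

## 2. Formulation and Motivation

Like Min et al. (2026), we condition on the source data and on a pre-trained score $S:\mathcal X\times\mathcal Y\to\mathbb R$. Variances are taken over $\mathcal D=(\mathcal L_n,\mathcal U_m)$. Let $F_S$ and $F(\cdot\mid x)$ be the marginal and conditional CDFs of $S(X,Y)$, and let $q^*$ be the $1-\alpha$ quantile of $F_S$. Write $\mathbb P_m$ for the average over $\mathcal U_m$. Put $\sigma^2=\alpha(1-\alpha)$ and $k=\lceil(n+1)(1-\alpha)\rceil$, and assume $k\le n$.

For a threshold function $q:\mathcal X\to\mathbb R$, define

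$$\ell(x,s)=|\{y:S(x,y)\le s\}|,\qquad L(q)=\mathbb E\,\ell(X,q(X)).$$

The function $\ell$ is known, so estimating $L(q)$ requires no labels. The source model supplies an *anchor* $q_0$, its estimate of $q^*$. We write $\delta_S=|q_0-q^*|$.

The following first-order calculation motivates the method. Let $\dot\ell=\partial\ell/\partial s$, let $f(\cdot\mid x)$ be the conditional score density, and set

$$r(x)=f(q_0\mid x)/\dot\ell(x,q_0).$$

This is the coverage gained per unit of size added at $x$. If the threshold moves from $q_0$ to $q_0+t\,u(x)$, the average size changes by about $t\,\mathbb E[\dot\ell u]$ and the coverage by about $t\,\mathbb E[r\dot\ell u]$. Unless $r$ is constant, some $u$ makes the first quantity zero and the second positive. Along such a direction, coverage can be corrected without changing the average size.

The correction has order $\delta_S+n^{-1/2}$, and the unlabeled data identify the direction up to an error of order $m^{-1/2}$. The average size should therefore move only by the product of the two.

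## 3. Methodology

Besides $q_0$, the method takes a function $h:\mathcal X\to[0,1]$, a radius $\tau>0$ and a parameter $\lambda\in[0,\infty]$. All are fixed before $\mathcal D$ is seen. Let $w=\lambda/(1+\lambda)$, with $w=1$ for $\lambda=\infty$, and let $I=[q_0-2\tau,q_0+2\tau]$. Our first assumption does not involve $P$.

**Assumption 3.1.** For some $M\ge1$, $|\mathcal Y|\le M$. For every $x$, the derivative $\dot\ell(x,\cdot)$ exists on $I$, takes values in $[1/M,M]$, and is $M$-Lipschitz.

For $|t|\le\tau$, put $s_t=q_0+(1-w)t$ and

$$\widehat q_t(x)=\widehat c(t)+wt\,h(x),\qquad\text{where }\widehat c(t)\text{ solves}\quad\mathbb P_m\ell(X,\widehat q_t(X))=\mathbb P_m\ell(X,s_t).\tag{3}$$

By continuity and strict monotonicity of $\ell(x,\cdot)$, the solution exists, is unique, and lies between $s_t$ and $s_t-wt$. In particular, $\widehat c(t)$ and $\widehat c(t)+wt$ are both within $\tau$ of $q_0$. We extend the family to all $t$ by common shifts:

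$$\widehat q_t=\widehat q_\tau+(t-\tau)\quad(t>\tau),\qquad\widehat q_t=\widehat q_{-\tau}+(t+\tau)\quad(t<-\tau).\tag{4}$$

The resulting sets need not be nested. We take the last value of $t$ at which the empirical coverage crosses the conformal level:

$$\widehat t=\sup\Big\{t:\sum_{i=1}^n\mathbb I\{S(X_i,Y_i)\le\widehat q_t(X_i)\}<k\Big\},\qquad\widehat C_{\rm SP}(x)=\{y:S(x,y)\le\widehat q_{\widehat t}(x)\}.\tag{5}$$

> **Algorithm 1: Size-Preserving Conformal Prediction (SPCP)**
>
> **Input:** $\mathcal L_n$, $\mathcal U_m$, score $S$, source model, $\alpha$, $\lambda$, $\tau$.
>
> 1. Obtain $q_0$ and $h$ from the source model.
> 2. Build the thresholds $\widehat q_t$ from $\mathcal U_m$ by (3) and (4).
> 3. Compute $\widehat t$ from $\mathcal L_n$ by (5).
>
> **Return:** $\widehat C_{\rm SP}(X_{n+1})$.

At $\lambda=0$ we have $\widehat q_t=q_0+t$, and SPCP is split conformal prediction. At $\lambda=\infty$, all sets with $|t|\le\tau$ have the same average size on $\mathcal U_m$.

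### 3.1 Choice of the Anchor and Direction

Localized scores come with a natural anchor. It is $q_0=0$ for the CQR score (Romano et al., 2019), and $q_0=1-\alpha$ for a score transformed by its estimated conditional CDF (cf. Chernozhukov et al., 2021). Under the source model, this value is the conditional quantile at every $x$, so covariate shift does not affect it.

The direction $h$ should be large where $r$ is large. One choice is $h=\widehat r/(1+\widehat r)$, where $\widehat r$ is computed from the source estimate of $f$. Appendix A shows that a positive correlation with $r$ suffices, so $\widehat r$ need not be consistent.

## 4. Theoretical Analysis

We first study coverage, then stability, and finally optimality.

**Assumption 4.1.** (i) Each $F(\cdot\mid x)$ is continuous and has a density $f(\cdot\mid x)\in[1/M,M]$ on $I$. (ii) There is $\kappa>0$ such that every measurable $q:\mathcal X\to I$ satisfies

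$$\frac{\mathbb E[f(q(X)\mid X)h(X)]}{\mathbb E[f(q(X)\mid X)]}-\frac{\mathbb E[\dot\ell(X,q(X))h(X)]}{\mathbb E[\dot\ell(X,q(X))]}\ge\kappa .\tag{6}$$

Part (ii) is the heteroscedasticity condition. In smooth models it holds for suitable $h$ and $\tau$ whenever $r$ is not constant (Appendix A). In the next two theorems, the positive constants $C,c,\delta_0$ depend only on $(\alpha,M,\kappa,\tau)$.

**Theorem 4.2.** *Under Assumption 3.1, for every $P$ and every $\lambda\in[0,\infty]$,*

$$\mathbb P\big(Y_{n+1}\in\widehat C_{\rm SP}(X_{n+1})\big)\ge1-\alpha .$$

*If Assumption 4.1 also holds and $m\ge n$, this probability is at most $1-\alpha+C/n$.*

**Theorem 4.3.** *Let Assumptions 3.1 and 4.1 hold, with $m\ge n$ and $\delta_S\le\delta_0$. For every $\lambda\in[0,\infty]$,*

$$\mathrm{Var}(L(\widehat C_{\rm SP}))\le C\Big\{\frac1{n(1+\lambda)^2}+\frac{\delta_S^2+n^{-1}}m+e^{-cn}\Big\}.\tag{7}$$

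*For $\lambda=\infty$, the same bound holds for $\mathbb E\{L(\widehat C_{\rm SP})-L(q_0)\}^2$. Moreover, for every $\lambda$ and $x$,*

$$\mathbb E\big|F(\widehat q_{\widehat t}(x)\mid x)-F(q^*\mid x)\big|\le C\Big\{\frac{\lambda}{1+\lambda}\,\delta_S+n^{-1/2}\Big\}.\tag{8}$$

**Remark 4.4.** Compared with (1) and (2), the coverage bound no longer involves $\epsilon$, $\delta_S$ or $\lambda$, and the term $m^{-1}$ gains the factor $\delta_S^2+n^{-1}$. If $\delta_S=O(n^{-1/2})$, $\lambda\ge\sqrt m$ and $\log m=o(n)$, the set stability is $O((nm)^{-1})$. By (8), the test-conditional coverage then stays within $O(n^{-1/2})$ of that of the oracle threshold.

Our assumptions and those of Min et al. (2026) are not nested. We drop their parametric, approximation and curvature conditions. We add pointwise smoothness of $\ell$, condition (6), and $\delta_S\le\delta_0$. For large $\lambda$, their bound (1) is also informative only when $\delta_S$ is small.

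**Remark 4.5.** For a score that is not localized, one can use the plug-in quantile of Min et al. (2026) as the anchor. Compute it on one half of $\mathcal U_m$ and run SPCP with the other half, taking $\lambda=0$ if Assumption 3.1 fails at that anchor. Validity follows by conditioning on the first half.

Suppose this anchor has variance $O(m^{-1})$ and mean within $\delta_0/2$ of $q^*$, and that the assumptions hold for all anchors within $\delta_0$ of $q^*$. Then Chebyshev's inequality and Theorem 4.3 with $\lambda=\infty$ give set stability $O(m^{-1}+e^{-cn})$. Up to the exponential term, this is the best rate in (2), now without loss of validity.

We next ask whether any other procedure can be more stable. We answer this for prediction intervals.

**Assumption 4.6.** $\mathcal Y=[0,1]$. The source model is a conditional density $p_0(y\mid x)\in[1/M,M]$ that is $M$-Lipschitz in $y$, strictly increasing up to a mode, and strictly decreasing after it. The reference interval $C^*(x)=[a(x),b(x)]\subset[1/M,1-1/M]$ has probability $1-\alpha$ under $p_0(\cdot\mid x)$ and length at most $1-\alpha-1/M$.

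The length condition says that $C^*$ is shorter than an interval for a uniform response. Denote the endpoint densities by

$$r_-(x)=p_0(a(x)\mid x),\qquad r_+(x)=p_0(b(x)\mid x).$$

Fix a law $\nu$ on $\mathcal X$ and $\rho>0$. The unknown covariate law ranges over $\mathcal P=\{P_X:\|\log(dP_X/d\nu)\|_\infty<\rho\}$.

Stability alone is trivial to achieve, since $\widehat C=\mathcal Y$ has zero variance. We therefore let $\mathfrak C$ be the class of valid procedures that are not inflated when the source model is correct:

$$\int\big(\mathbb E|\widehat C(x)|-|C^*(x)|\big)_+\,dP_X(x)\le\beta_n\qquad\text{under }P_X\times p_0,\text{ for all }P_X\in\mathcal P.\tag{9}$$

Here $\beta_n$ is any sequence with $n\beta_n\to\infty$ and $\sqrt n\,\beta_n\to0$. This is what we mean by *first-order efficient*. Procedures in $\mathfrak C$ may know $(p_0,C^*,\nu)$, output arbitrary measurable sets, and use a random seed, which we count as part of $\mathcal D$. The optimal set stability at source error $\delta$ is

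$$V(\delta)=\inf_{\widehat C\in\mathfrak C}\ \sup_{P_X\in\mathcal P,\ \|p-p_0\|_\infty\le\delta}\mathrm{Var}_{P_X\times p}(L(\widehat C)).$$

**Theorem 4.7.** *Let Assumption 4.6 hold, and let $n\to\infty$ with $m\ge n$ and $\log m=o(n)$. There are constants $C,c,\delta_1>0$ such that the following hold. The inequalities hold for all large $n$, uniformly in $\delta\in[0,\delta_1]$.*

*(a) If $r_-=r_+=r$ $\nu$-a.e. for a constant $r$, then*

$$V(0)=(1+o(1))\,\frac{\alpha(1-\alpha)}{n\,r^2}.$$

*Split conformal prediction attains this value.*

*(b) If $r_-=r_+=r$ $\nu$-a.e. for a function $r$ with $\mathrm{Var}_\nu(r)>0$, then*

$$c\,\frac{\delta^2+n^{-1}}m\le V(\delta)\le C\,\frac{\delta^2+n^{-1}}m .$$

*If in addition $m/n\to\infty$, then*

$$V(0)=(1+o(1))\,\frac{\alpha(1-\alpha)}{nm\,\inf_{P_X\in\mathcal P}\mathrm{Var}_{P_X}(r(X))}.$$

*SPCP with $\lambda=\infty$ and $h=r/M$ attains both the rate and the constant.*

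*(c) If $\nu(r_-\ne r_+)>0$, then $e^{-Cn}\le V(\delta)\le e^{-cn}$.*

**Remark 4.8.** The three cases are exhaustive. For equal-tailed intervals, their typical examples are symmetric homoscedastic noise, symmetric heteroscedastic noise, and skewed noise.

In case (a), every hypothesis of Theorem 4.3 except (6) holds, yet no procedure in $\mathfrak C$ improves on split conformal prediction asymptotically. Any gain must then be paid for in validity or in size. In case (c), the upper bound comes from sliding intervals of fixed length, which needs no unlabeled data.

## 5. Conclusion

Calibrating along a size-preserving family removes the coverage cost of StCP and improves its best stability bound from $m^{-1}$ to $(nm)^{-1}$. For prediction intervals, the endpoint densities determine exactly when an improvement over $n^{-1}$ is possible and how large it can be.

The gain concerns the size averaged over test covariates, as in the definition of set stability. We do not claim that the width at an individual $x$ becomes more stable. The constants deteriorate as $\kappa\to0$, and only validity is guaranteed if (6) fails. This paper is theoretical, and we have not measured the gain at small $n$.

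## Appendix A. Verification of Assumption 4.1

Suppose Assumptions 3.1 and 4.1(i) hold and $f(\cdot\mid x)$ is $M$-Lipschitz on $I$. Let $\widetilde P$ be the law with $d\widetilde P\propto\dot\ell(x,q_0)\,dP_X$. At $q\equiv q_0$, the left side of (6) equals

$$\kappa_0=\mathrm{Cov}_{\widetilde P}(r,h)\big/\mathbb E_{\widetilde P}\,r .$$

Moving $q$ within $I$ changes each expectation in (6) by at most $2M\tau$, and hence each ratio by at most $4M^2\tau$. So if $\kappa_0>0$ and $\tau\le\kappa_0/(16M^2)$, then (6) holds with $\kappa=\kappa_0/2$.

If $r$ is not a.s. constant, every strictly increasing function $h$ of $r$ has $\kappa_0>0$. Replacing $h$ by an estimate $h'$ changes $\kappa_0$ by at most $2M^2\,\mathbb E|h-h'|$, so a fixed level of accuracy suffices.

As an example, let $Y=\mu(X)+\varsigma(X)\varepsilon$, where $\varepsilon$ is independent of $X$ with symmetric density $\varphi$. Take $S(x,y)=|y-\mu(x)|/\varsigma(x)$. While the intervals remain inside $\mathcal Y$, we have $\dot\ell=2\varsigma(x)$ and $f(s\mid x)=2\varphi(s)$. Thus $r(x)=\varphi(q_0)/\varsigma(x)$, which is nonconstant exactly when the noise is heteroscedastic.

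## Appendix B. Additional Lemmas and Proofs

### B.1 Preliminary Lemmas

Write $Z_i=(X_i,Y_i)$. A *path* is a nonrandom, jointly measurable family $(A_t)_{t\in\mathbb R}$ of subsets of $\mathcal X\times\mathcal Y$ such that each set $\{t:z\in A_t\}$ is closed, is bounded below, and contains all large $t$. Define

$$J(t)=\sum_{i=1}^n\mathbb I\{Z_i\in A_t\},\qquad\widehat t=\sup\{t:J(t)<k\},\qquad G(t)=P(A_t),\qquad\xi=G(\widehat t)-(1-\alpha).$$

The set $\{t:J(t)<k\}$ is open, nonempty and bounded above. Hence $\widehat t$ is finite and measurable.

For $K\ge1$, call the path *$K$-regular* if $G$ is continuous and nondecreasing and

$$P\{z\in A_s:\ z\notin A_v\text{ for some }v\in[s,t]\}\le K\{G(t)-G(s)\}\qquad\text{for all }s<t.\tag{10}$$

If (10) holds within each of two adjacent closed intervals, a union bound shows that it holds on their union.

**Lemma B.1.** *For every path, $\mathbb P(Z_{n+1}\in A_{\widehat t})\ge k/(n+1)$.*

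**Lemma B.2.** *For a $K$-regular path, with constants depending only on $(\alpha,K)$:*

*(i) $\mathbb P(|\xi|>z)\le Ce^{-cnz^2}$ for all $z>0$;*

*(ii) $0\le\mathbb E\xi\le C/n$;*

*(iii) $|\mathbb E\xi^2-\sigma^2/n|\le Cn^{-9/8}$.*

### B.2 Proof of Lemma B.1

Let $J^+(t)=J(t)+\mathbb I\{Z_{n+1}\in A_t\}$ and $T=\sup\{t:J^+(t)<k\}$. Then $T\le\widehat t$. The set $\{J^+<k\}$ is open, so $J^+(T)\ge k$. Since $T$ is a symmetric function of the $n+1$ points,

$$\mathbb P(Z_{n+1}\in A_T)=\mathbb EJ^+(T)/(n+1)\ge k/(n+1).$$

It remains to show that $Z_{n+1}\in A_{\widehat t}$ whenever $\widehat t>T$. In that case there are $t_j>T$ with $t_j\to\widehat t$ and $J(t_j)<k\le J^+(t_j)$. Thus $Z_{n+1}\in A_{t_j}$ for all $j$, and closedness gives $Z_{n+1}\in A_{\widehat t}$. ∎

### B.3 Proof of Lemma B.2

Put $\widehat u=G(\widehat t)$. For $u\in(0,1)$ let $t_u=\max\{t:G(t)\le u\}$, and let $t_u=\infty$ for $u\ge1$. For $u\in(0,1)$ we have $J(t_u)\sim\mathrm{Bin}(n,u)$. Because $\{J<k\}$ is open,

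$$\widehat u>u\iff J(v)<k\text{ for some }v\ge t_u.\tag{11}$$

Let $B\sim\mathrm{Beta}(k,n+1-k)$, so that $\mathbb P(B>u)=\mathbb P(J(t_u)<k)$. By (11), $\widehat u$ stochastically dominates $B$.

Fix $u$ and a mesh $d>0$. For each integer $j\ge0$ with $u+jd<1$, let $E_j$ be the intersection of the $A_v$ over real $v\in[t_{u+jd},t_{u+(j+1)d}]$. By (10),

$$P(E_j)\ge u+(j-K)d,\qquad P(A_{t_u}\setminus E_j)\le K(j+1)d.\tag{12}$$

By (11), if $\widehat u>u$, then some $E_j$ contains fewer than $k$ calibration points.

**Part (i).** Take $u=k/n+z<1$ and $d=z/(2K)$. Then $P(E_j)-k/n\ge(j+1)d$, and Hoeffding's inequality gives

$$\mathbb P(\widehat u>k/n+z)\le\min\Big\{1,\sum_{j\ge1}e^{-2nd^2j}\Big\}\le2e^{-nz^2/(2K^2)}.$$

For the lower tail, $\mathbb P(\widehat u\le k/n-z)\le\mathbb P(B\le k/n-z)\le e^{-2nz^2}$. Since $0\le k/n-(1-\alpha)\le2/n$, part (i) follows.

**Part (ii).** We have $0\le\mathbb EB-(1-\alpha)\le1/n$. By (11),

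$$\mathbb E\widehat u-\mathbb EB=\int_0^1\mathbb P\big(J(t_u)\ge k,\ \widehat u>u\big)\,du.\tag{13}$$

Let $\varepsilon=1/(20K)$ and $\varepsilon'=\varepsilon\min(\alpha,1-\alpha)/2$. By part (i) and Hoeffding's inequality, the range $|u-(1-\alpha)|>\varepsilon'$ contributes at most $Ce^{-cn}$ to (13). So does the event $J(t_u)>n(u+\varepsilon')$.

Now fix $u$ with $|u-(1-\alpha)|\le\varepsilon'$, which implies $\varepsilon'\le\varepsilon\min(u,1-u)$. Condition on $J(t_u)=k+i$, where $i\ge0$ and $k+i\le n(u+\varepsilon')$. Take $d=1/n$, and put $a_j=P(A_{t_u}\setminus E_j)$ and $b_j=P(E_j\setminus A_{t_u})$.

The numbers $N_j^-$ and $N_j^+$ of calibration points in these two sets are conditionally independent binomials. Their means are at most $(1+\varepsilon)na_j$ and at least $(1-\varepsilon)nb_j$, respectively. The set $E_j$ contains fewer than $k$ points exactly when $N_j^--N_j^+>i$. By Chernoff's bound with parameter $\varepsilon$, the logarithm of the conditional probability of this event is at most

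$$\begin{aligned}&-\varepsilon i+(1+\varepsilon)(e^\varepsilon-1)na_j-(1-\varepsilon)(1-e^{-\varepsilon})nb_j\\&\qquad\le-\varepsilon i+\varepsilon\{5\varepsilon na_j-(1-2\varepsilon)n(b_j-a_j)\}\le1-\varepsilon i-\varepsilon j/4.\end{aligned}$$

The last step uses $na_j\le K(j+1)$ and $n(b_j-a_j)\ge j-K$, both from (12). Summing over $j$ gives $\mathbb P(\widehat u>u\mid J(t_u)=k+i)\le Ce^{-\varepsilon i}$.

Finally, $\int_0^1\mathbb P(J(t_u)=k+i)\,du=1/(n+1)$ whenever $k+i\le n$. Summing over $i$ bounds (13) by $C/n$.

**Part (iii).** Couple $\widehat u$ and $B$ so that $D=\widehat u-B\ge0$. Part (ii) gives $\mathbb ED\le C/n$. Part (i) and the corresponding Hoeffding bound for $B$ give $\mathbb ED^3\le Cn^{-3/2}$. Hence

$$\mathbb ED^2\le(\mathbb ED\cdot\mathbb ED^3)^{1/2}\le Cn^{-5/4}.$$

Since $\mathbb E\{B-(1-\alpha)\}^2=\sigma^2/n+O(n^{-2})$, the Cauchy–Schwarz inequality gives part (iii). ∎

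### B.4 Proof of Theorem 4.2

By the implicit function theorem, $\widehat c$ is continuously differentiable on $[-\tau,\tau]$. Differentiating (3) gives

$$\partial_t\widehat q_t(x)=(1-w)\varrho_t+w\{h(x)-\widehat\mu_t\},\tag{14}$$

where

$$\varrho_t=\frac{\mathbb P_m\dot\ell(X,s_t)}{\mathbb P_m\dot\ell(X,\widehat q_t(X))}\in[M^{-2},M^2],\qquad\widehat\mu_t=\frac{\mathbb P_m[\dot\ell(X,\widehat q_t(X))h(X)]}{\mathbb P_m\dot\ell(X,\widehat q_t(X))}\in[0,1].$$

In particular, $|\partial_t\widehat q_t|\le M^2$. The map $t\mapsto\widehat q_t(x)$ is continuous on $\mathbb R$ and tends to $\pm\infty$ as $t\to\pm\infty$. Conditionally on $\mathcal U_m$, the sets $A_t=\{(x,y):S(x,y)\le\widehat q_t(x)\}$ therefore form a path. Lemma B.1 proves validity.

For the upper bound, define

$$\Delta=\max_{j\in\{0,1\}}\ \sup_{s,\,s+d\in I}\big|(\mathbb P_m-P_X)\big[h(X)^j\,\dot\ell(X,s+d\,h(X))\big]\big|.$$

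These functions are uniformly bounded and Lipschitz in a bounded two-dimensional parameter. For such a class, the bracketing maximal inequality gives $\mathbb E\Delta\le Cm^{-1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.7.11 and 2.14.2). The bounded differences inequality then yields

$$\mathbb E\Delta^2\le C/m,\qquad\mathbb P(\mathcal E^c)\le Ce^{-cm},\qquad\text{where }\mathcal E=\{\Delta\le\kappa/(4M)\}.\tag{15}$$

Fix $\mathcal U_m$ in $\mathcal E$. Then $\widehat\mu_t$ is within $2M\Delta\le\kappa/2$ of the second ratio in (6), evaluated at $q=\widehat q_t$. For $-\tau\le s<t\le\tau$, a change of variables together with (14) and (6) gives

$$G(t)-G(s)=\int_s^t\mathbb E_X\big[f(\widehat q_v(X)\mid X)\,\partial_v\widehat q_v(X)\big]\,dv\ge\gamma(t-s),\tag{16}$$

where $\gamma=M^{-1}\min(M^{-2},\kappa/2)$.

A point of $A_s$ that leaves during $[s,t]$ has its score in $I\cap(\widehat q_s(x)-M^2(t-s),\,\widehat q_s(x)]$. This event has probability at most $M^3(t-s)$. Outside $[-\tau,\tau]$ the path is nested, and $G$ is continuous by Assumption 4.1(i). So on $\mathcal E$ the path is $K$-regular with $K=M^3/\gamma$.

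By Lemma B.2(ii), the coverage is at most $1-\alpha+C/n+\mathbb P(\mathcal E^c)$. Since $m\ge n$, (15) completes the proof. ∎

### B.5 Proof of Theorem 4.3

We keep the notation of Section B.4 and set $\delta_0=\gamma\tau/(2M)$.

**Step 1 (location of $\widehat t$).** Since $G(0)=F_S(q_0)$, we have $|G(0)-(1-\alpha)|\le M\delta_S\le\gamma\tau/2$. Let $\mathcal G=\mathcal E\cap\{|\xi|<\gamma\tau/2\}$. Lemma B.2(i) and (15) give $\mathbb P(\mathcal G^c)\le Ce^{-cn}$. On $\mathcal G$, (16) and the monotonicity of $G$ imply

$$|\widehat t|<\tau,\qquad|\widehat t|\le(|\xi|+M\delta_S)/\gamma.\tag{17}$$

**Step 2 (size along the path).** For $|t|\le\tau$, the constraint in (3) gives

$$\begin{aligned}L(\widehat q_t)-L(s_t)&=(P_X-\mathbb P_m)\big[\ell(X,\widehat q_t(X))-\ell(X,s_t)\big]\\&=\int_0^1(P_X-\mathbb P_m)\Big[\dot\ell\big(X,s_t+v\{\widehat q_t(X)-s_t\}\big)\,\{\widehat c(t)-s_t+wt\,h(X)\}\Big]\,dv.\end{aligned}$$

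Because $|\widehat c(t)-s_t|\le w|t|$, it follows that

$$|L(\widehat q_t)-L(s_t)|\le2|t|\Delta.\tag{18}$$

**Step 3 (a nonrandom center).** Define $q_t=\bar c(t)+wth$ by (3) with $P_X$ in place of $\mathbb P_m$, so that $L(q_t)=L(s_t)$. Its coverage is continuous in $t$, equals $F_S(q_0)$ at $t=0$, and also satisfies the inequality in (16). Hence $q_{t^*}$ has coverage exactly $1-\alpha$ for some nonrandom $t^*$ with $|t^*|\le M\delta_S/\gamma\le\tau/2$.

The functions $\widehat q_{t^*}$ and $q_{t^*}$ differ by a constant. By (18) and $\dot\ell\ge1/M$, this constant is at most $2M|t^*|\Delta$ in absolute value. Therefore $|G(t^*)-(1-\alpha)|\le C\delta_S\Delta$. On $\mathcal G$, (16) now gives

$$|\widehat t-t^*|\le C(|\xi|+\delta_S\Delta).\tag{19}$$

**Step 4 (variance).** Combining (17)–(19), on $\mathcal G$ we have

$$|L(\widehat C_{\rm SP})-L(s_{t^*})|\le2|\widehat t|\Delta+M(1-w)|\widehat t-t^*|\le C\{(1-w)|\xi|+(|\xi|+\delta_S)\Delta\}.$$

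Off $\mathcal G$, the left side is at most $M$. The variable $\Delta$ depends only on $\mathcal U_m$, and Lemma B.2 gives $\mathbb E(\xi^2\mid\mathcal U_m)\le C/n$ on $\mathcal E$. Squaring, taking expectations and using (15) proves (7). When $\lambda=\infty$, the center $L(s_{t^*})$ equals $L(q_0)$.

**Step 5 (conditional coverage).** On $\mathcal G$, the values of $\widehat q_{\widehat t}$ lie in a subinterval of $I$ of length $w|\widehat t|$. The values of $F_S$ at its endpoints bracket $G(\widehat t)$, so it contains a point $s'$ with $F_S(s')=1-\alpha+\xi$. Then $|s'-q^*|\le M|\xi|$, and

$$\sup_x|\widehat q_{\widehat t}(x)-q^*|\le w|\widehat t|+M|\xi|.$$

Together with (17) and $f\le M$, this proves (8). ∎

### B.6 Proof of Theorem 4.7: Upper Bounds

All constants and remainders below are uniform over $P_X\in\mathcal P$ and $\|p-p_0\|_\infty\le\delta\le\delta_1$. We choose $\tau$ and then $\delta_1$ to be sufficiently small constants.

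In cases (a) and (b), use the score $S(x,y)=\max\{a(x)-y,\,y-b(x)\}$ and the anchor $q_0=0$. Since $b-a\ge(1-\alpha)/M$, for $s\in I$ we have

$$\ell(x,s)=b(x)-a(x)+2s,$$

$$f(s\mid x)=p(a(x)-s\mid x)+p(b(x)+s\mid x)=2r(x)+O(|s|+\delta).\tag{20}$$

Thus Assumptions 3.1 and 4.1(i) hold with a larger constant in place of $M$. Also $|F_S(0)-(1-\alpha)|\le\delta$, so $\delta_S\le C\delta$.

**Case (a).** Split conformal prediction uses the nested path $\widehat q_t=t$, which is $1$-regular. Under $p_0$, $G(t)=1-\alpha+2rt+O(t^2)$, and $G$ has slope at least $2/M$ on $I$. Outside an event of probability $Ce^{-cn}$, we therefore have

$$|\widehat C(x)|-|C^*(x)|=2\widehat t=\xi/r+O(\xi^2).$$

By Lemma B.2, this difference has mean $O(n^{-1})$, which gives (9). The same lemma shows that its variance is $(1+o(1))\sigma^2/(nr^2)$.

**Case (b).** Take $\lambda=\infty$ and $h=r/M$. By (20), the left side of (6) is

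$$\frac{\mathrm{Var}_{P_X}(r)}{M\,\mathbb Er}+O(\tau+\delta).$$

Since $\mathrm{Var}_{P_X}(r)\ge e^{-\rho}\mathrm{Var}_\nu(r)>0$, condition (6) holds uniformly. As $e^{-cn}=o((nm)^{-1})$, Theorem 4.3 bounds the variance by $C(\delta^2+n^{-1})/m$.

To check (9) and find the constant, let $p=p_0$ and $e_m=\mathbb P_mh-\mathbb Eh$. For $|t|\le\tau$ we have $\widehat q_t=t(h-\mathbb P_mh)$, so

$$G(t)=1-\alpha+\widehat\kappa t+O(t^2),\qquad\widehat\kappa=2\,\mathrm{Var}_{P_X}(r)/M-2e_m\mathbb Er.$$

By (16), $\widehat\kappa\ge\gamma$ on $\mathcal E$. By (17), $\widehat t=\xi/\widehat\kappa+O(\xi^2)$ on $\mathcal G$. On the same event,

$$|\widehat C_{\rm SP}(x)|-|C^*(x)|=2\widehat t\,\{h(x)-\mathbb P_mh\},\qquad L(\widehat C_{\rm SP})-L(C^*)=-2\widehat t\,e_m.$$

Apply Lemma B.2 conditionally on $\mathcal U_m$. The first difference has mean $O(n^{-1})$ uniformly in $x$, which gives (9). For the second, we use $\mathbb Ee_m^2=\mathrm{Var}_{P_X}(r)/(mM^2)$ and $\mathbb E|e_m|^3=O(m^{-3/2})$ to obtain

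$$\mathrm{Var}(L(\widehat C_{\rm SP}))\le(1+o(1))\frac{4\sigma^2}n\,\mathbb E\Big[\frac{e_m^2}{\widehat\kappa^2}\,\mathbb I_{\mathcal E}\Big]+Ce^{-cn}=\frac{(1+o(1))\,\sigma^2}{nm\,\mathrm{Var}_{P_X}(r)}.$$

**Case (c).** Let $g=\mathrm{sign}(r_+-r_-)$, and let $\bar t$ be $t$ clipped to $[-\tau,\tau]$. Calibrate along the path whose section at $x$ is

$$\big[\,a(x)+\bar tg(x)-(t-\bar t),\ \ b(x)+\bar tg(x)+(t-\bar t)\,\big]\cap[0,1].$$

This procedure is valid by Lemma B.1. On $[-\tau,\tau]$, $G$ is absolutely continuous, and almost everywhere

$$G'(t)=\mathbb E\big[g\,\{p(b+tg\mid X)-p(a+tg\mid X)\}\big]\ge e^{-\rho}\int|r_+-r_-|\,d\nu-2M\tau-2\delta_1=:\gamma'>0.$$

The probability of leaving during $[s,t]\subset[-\tau,\tau]$ is at most $(M+\delta_1)(t-s)$, and the path is nested elsewhere. Hence it is $K$-regular for a constant $K$.

We also have $|G(0)-(1-\alpha)|\le\delta_1\le\gamma'\tau/2$. Lemma B.2(i) then gives $\mathbb P(|\widehat t|\ge\tau)\le Ce^{-cn}$. When $|\widehat t|<\tau$, the output has length exactly $|C^*(x)|$ at every $x$. So both the variance and the left side of (9) are at most $Ce^{-cn}$. ∎

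### B.7 Proof of Theorem 4.7: Lower Bounds

Fix any $\widehat C\in\mathfrak C$, and let $\mathcal V(\delta)$ be its worst-case variance in the definition of $V(\delta)$. No constant or remainder below depends on $\widehat C$.

**Step 1 (case (c)).** Fix $P_X\in\mathcal P$. Under the uniform density $p\equiv1$, the coverage equals $\mathbb EL(\widehat C)$, so validity gives $\mathbb EL(\widehat C)\ge1-\alpha$. Under $p_0$, (9) gives $\mathbb EL(\widehat C)\le1-\alpha-1/M+\beta_n$. The likelihood ratio of the two samples has second moment at most $M^n$ under $p_0$. By the Cauchy–Schwarz inequality, for large $n$,

$$\mathcal V(\delta)\ge\mathcal V(0)\ge(1/M-\beta_n)^2M^{-n}.$$

From now on, assume $r_-=r_+=r$.

**Step 2 (validity forces a weighted size to move).** Let $\psi(x,y)=-1/(1-\alpha)$ for $y\in C^*(x)$, and $\psi(x,y)=1/\alpha$ otherwise. Under $p_0$,

$$\mathbb E(\psi\mid X)=0,\qquad\mathbb E(\psi^2\mid X)=\sigma^{-2}.$$

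For $0\le\theta\le\sigma^2/2$, put $p_\theta=p_0(1+\theta\psi)$. This is a conditional density, and it gives $C^*(x)$ probability $1-\alpha-\theta$. It satisfies $\|p_\theta-p_0\|_\infty\le M_1\theta$, where $M_1=M/\sigma^2$.

By unimodality, $p_0\ge r(x)$ on $C^*(x)$ and $p_0\le r(x)$ off it. So for every measurable $A\subset[0,1]$,

$$\begin{aligned}\int_A(p_\theta-r)\,dy-\int_{C^*(x)}(p_\theta-r)\,dy&=\int_{A\setminus C^*(x)}(p_\theta-r)\,dy+\int_{C^*(x)\setminus A}(r-p_\theta)\,dy\\&\le\theta\,\omega_\theta(x),\end{aligned}$$

where $\omega_\theta(x)=M_1\,|\{y:|p_0(y\mid x)-r(x)|\le M_1\theta\}|$. Strict unimodality and dominated convergence show that $\omega(\theta)=e^\rho\int\omega_\theta\,d\nu$ tends to $0$ as $\theta\to0$.

Put $W(x)=|\widehat C(x)|-|C^*(x)|$, and write $\mathbb E_\theta$ for expectation when the labels follow $p_\theta$. Take $A=\widehat C(x)$ above, integrate over $x$ and the data, and use validity under $P_X\times p_\theta$. This gives $\mathbb E_\theta\int rW\,dP_X\ge\theta\{1-\omega(\theta)\}$. On the other hand, (9) gives $\mathbb E_0\int rW\,dP_X\le M\beta_n$. Thus, for every $P_X\in\mathcal P$,

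$$(\mathbb E_\theta-\mathbb E_0)\int rW\,dP_X\ \ge\ \Gamma(\theta):=\theta\{1-\omega(\theta)\}-M\beta_n.\tag{21}$$

Let $\Lambda_\theta=\prod_{i=1}^n\{1+\theta\psi(Z_i)\}$ be the likelihood ratio. Under $p_0$, conditionally on all covariates, $\Lambda_\theta-1$ has mean zero and second moment

$$(1+\theta^2/\sigma^2)^n-1\le e^{n\theta^2/\sigma^2}-1.\tag{22}$$

For fixed $z>0$, put $\theta_n=z\sigma/\sqrt n$. Since $\sqrt n\,\beta_n\to0$, we have $\Gamma(\theta_n)=(1+o(1))\theta_n$.

**Step 3 (case (a)).** If $r$ is constant, the left side of (21) equals $r\,\mathrm{Cov}_0(L(\widehat C),\Lambda_\theta)$. Take $\theta=\theta_n$. The Cauchy–Schwarz inequality and (22) give

$$\mathcal V(0)\ge(1+o(1))\,\frac{\sigma^2}{nr^2}\cdot\frac{z^2}{e^{z^2}-1}.$$

Letting $n\to\infty$ and then $z\to0$ proves the lower bound in (a).

**Step 4 (an identity for case (b)).** Here the weighted size in (21) is no longer a multiple of the average size. We relate the two by perturbing the covariate law. Fix $P_X\in\mathcal P$ and let

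$$dP_\eta=e^{\eta r-\Phi(\eta)}\,dP_X,\qquad\Phi(\eta)=\log\int e^{\eta r}\,dP_X.$$

For small $\eta_0>0$, $P_\eta\in\mathcal P$ whenever $|\eta|\le\eta_0$. Define

$$L_\eta=\int W\,dP_\eta,\qquad R_\eta=\int rW\,dP_\eta.$$

Under $P_\eta$, the variable $L_\eta$ differs from $L(\widehat C)$ by a constant. For fixed data,

$$\partial_\eta L_\eta=R_\eta-\Phi'(\eta)L_\eta.\tag{23}$$

Give $\eta$ the prior density $\varpi(\eta)=\eta_0^{-1}\cos^2\{\pi\eta/(2\eta_0)\}$ on $[-\eta_0,\eta_0]$. From now on, $\mathbb E_\theta$ also averages over $\eta$. Let $U_\eta$ be the sum of $r(X)-\Phi'(\eta)$ over all $n+m$ observed covariates, and set

$$\zeta(\eta)=\Phi'(\eta)-\varpi'(\eta)/\varpi(\eta),\qquad H=\zeta(\eta)-U_\eta.$$

For fixed data, the function $\eta\mapsto L_\eta\,\varpi(\eta)\prod e^{\eta r(X)-\Phi(\eta)}$ vanishes at $\pm\eta_0$, so its derivative integrates to zero. Using (23) and then integrating over the data, we obtain

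$$\mathbb E_\theta R_\eta=\mathbb E_\theta[L_\eta H]\qquad\text{for every }\theta\in[0,\sigma^2/2].\tag{24}$$

The variable $H$ depends on neither $\theta$ nor the labels. Moreover $\mathbb E\zeta^2<\infty$, and

$$\mathbb EH^2=\mathbb E\zeta^2+(n+m)\,\mathbb E\Phi''(\eta).\tag{25}$$

**Step 5 (the sharp constant in case (b)).** Let $\bar L(\eta,\theta)=\mathbb E_\theta(L_\eta\mid\eta)$. Apply (21) at each $P_\eta$, average over $\eta$, and use (24):

$$\Gamma(\theta)\le\mathbb E_0[L_\eta H(\Lambda_\theta-1)]=\mathbb E_0\big[\{L_\eta-\bar L(\eta,0)\}\,H\,(\Lambda_\theta-1)\big].$$

The equality holds because $\Lambda_\theta-1$ has mean zero given $\eta$ and the covariates. At $\theta=\theta_n$, the Cauchy–Schwarz inequality and (22) give

$$(1+o(1))\,z^2\sigma^2/n\le\mathcal V(0)\,(e^{z^2}-1)\,\mathbb EH^2.$$

Take the infimum over $\widehat C$ and use (25). Then let $n\to\infty$, $z\to0$ and $\eta_0\to0$, in that order. Since $\Phi''(0)=\mathrm{Var}_{P_X}(r)$,

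$$\liminf_{n\to\infty}\ n(n+m)\,V(0)\ge\frac{\sigma^2}{\mathrm{Var}_{P_X}(r)}.$$

This holds for every $P_X\in\mathcal P$, which proves the constant in (b). Since $m\ge n$ and $V(\delta)\ge V(0)$, it also proves the rate for $\delta\le n^{-1/2}$.

**Step 6 (the term $\delta^2/m$ in case (b)).** Let $n^{-1/2}\le\delta\le\delta_1$ and $\theta=\delta/M_1$. Fix one choice of $P_X$ and $\eta_0$ in Step 4. If $\delta_1$ is small and $n$ is large, then $\Gamma(\theta)\ge\theta/2$.

For each $\vartheta\in[0,\theta]$, the density $p_\vartheta$ is within $\delta$ of $p_0$. Hence $\mathrm{Var}_\vartheta(L_\eta\mid\eta)\le\mathcal V(\delta)$. Since $\mathbb E(U_\eta\mid\eta)=0$, identity (24) becomes

$$\mathbb E_\vartheta R_\eta=\mathbb E[\bar L(\eta,\vartheta)\zeta(\eta)]-\mathbb E_\vartheta\big[\{L_\eta-\bar L(\eta,\vartheta)\}U_\eta\big].\tag{26}$$

The last term is at most $M\sqrt{(n+m)\mathcal V(\delta)}$ in absolute value.

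The Fisher information for $\vartheta$ is $n\,\mathbb E_0[\psi^2/(1+\vartheta\psi)]\le2n/\sigma^2$. The Cramér–Rao inequality therefore gives $|\partial_\vartheta\bar L(\eta,\vartheta)|\le\sqrt{2n\mathcal V(\delta)}/\sigma$. Differentiation under the integral is justified because the likelihood is a polynomial in $\vartheta$.

Subtract (26) at $\vartheta=0$ from (26) at $\vartheta=\theta$, and use (21):

$$\theta/2\le C\sqrt{\mathcal V(\delta)}\,\big(\theta\sqrt n+\sqrt{n+m}\big)\le C'\sqrt{m\,\mathcal V(\delta)}.$$

Thus $\mathcal V(\delta)\ge c\,\delta^2/m$, which completes the proof of (b). ∎
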